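# A Converse to Assouad's Lemma and the Rates of Estimation Compatible with a Given Hellinger Geometry

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask what the pairwise Hellinger distances of an i.i.d. model, known up to a constant factor, imply about the difficulty of estimation. Assouad's lemma remains true when its hypercube is replaced by any weighted graph in which the sets of small diameter expand. We prove that in this form it has a converse. For every separable model and every pseudo-metric loss, the best graph gives the least sample size required, at confidence 7/8, among models with nearly the same Hellinger distances. Sample size and accuracy are matched up to constants depending only on the tolerance. For Hellinger loss the largest sample size is given by local entropy, and all intermediate orders occur.

When the $\varepsilon$-entropy is of order $\varepsilon^{-\delta}$, the graphs define a second exponent $\kappa\le\delta$. For $\gamma>0$, the rate $n^{-2/(2+\gamma)}$ is the minimax squared Hellinger rate of some model with the given geometry if $\kappa<\gamma\le\delta$, and of none if $\gamma<\kappa$ or $\gamma>\delta$. Under the same assumption we find a necessary and sufficient condition for the geometry to force the entropy rate. Hypercubes do not suffice for the converse: they can underestimate the risk by a factor of order $n$.

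## I. Introduction

Since Le Cam [14] and Birgé [6], rates of estimation have been related to the metric structure that Hellinger distance puts on a model. Their upper bounds use nothing else. The matching lower bounds need more. In [7], Birgé obtains them by assuming that the model contains a hypercube to which Assouad's lemma [3] applies. The other classical tool, Fano's lemma, accepts any separated set but requires a bound on Kullback information. Entropy characterizations such as those of Yang and Barron [21], Shrotriya and Neykov [18], and Jia, Polyanskiy and Wu [13] accordingly rest on a comparison between Kullback information and the squared distance.

Some additional condition is unavoidable. A family of $m$ Dirac masses and the family of Gaussian laws $N(e_i,I)$, $1\le i\le m$, are both regular simplices for Hellinger distance, with comparable edges. The first is identified from one observation, while the second needs about $\log m$. Less trivial models of infinite metric dimension that can be estimated well appear in [5]. It is therefore natural to ask how much the metric structure does determine. We have three purposes:

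i) To find, up to constants and for any metric loss, the best lower bound on the sample size that follows from approximate knowledge of the Hellinger distances.

ii) To describe the sample sizes and the polynomial rates that are compatible with a given Hellinger geometry.

iii) To replace the hypercube assumption of [7], in the case of polynomial entropy, by a condition that is necessary and sufficient for the geometry to force the entropy rate.

One notion serves all three. Consider a finite weighted graph on the parameter space in which every set of diameter at most $\varepsilon$ sends at least half of its edge weight outside. If the edges have Hellinger length at most $\tau$, then accuracy $\varepsilon/2$ requires about $\tau^{-2}$ observations. This is as easy to prove as Assouad's lemma. Our main result is that there is no other obstruction. If no such graph exists, a slight change of the distances produces a model in which about $\tau^{-2}$ observations give accuracy $4\varepsilon$.

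To see the difficulty, suppose first that distinct points are at distance at least $\tau$. We could then let each observation reveal the parameter with a probability of order $\tau^2$, and the distances would hardly change. In general there are pairs at distances much smaller than $\tau$. What is revealed must then be a random point near the parameter whose law is Lipschitz at all scales, although the hypothesis concerns the scale $\tau$ only. The passage from one scale to all of them uses the Hilbertian nature of Hellinger distance.

The closest statistical result that we know is that of Donoho and Liu [10], who showed that the two-point Hellinger bound is attained for linear functionals on convex families. Lower bounds that use only Fisher information are given in [1]. Graphs more general than cubes are used for lower bounds in classification [9].

Several of our tools come from metric geometry. Lipschitz families of localized probabilities are the subject of Yu's property A [22], whose quantitative form was related to Poincaré inequalities by Tessera [19]. For graphs of bounded degree, Elek [11] deduced property A from the absence of expanding subgraphs. His proof uses convex duality and the successive removal of non-expanding sets, as does ours. Proposition 5.1 below is a quantitative statement of this kind for arbitrary subsets of Hilbert space, with no bound on degrees and no smallest distance. Its further ingredient is Ball's Markov type inequality [4], in the maximal form given by the forward-backward martingale decomposition [15, 16].

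Section II contains the definitions and the theorems. Section III recalls the classical upper bound and Sect. IV gives the lower bounds. The converse is proved in Sect. V, and the intermediate rates are constructed in Sect. VI. Section VII is devoted to examples.

We write
$$h^2(P,Q)=\tfrac12\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \pi(P,Q)=\int dP\wedge dQ,$$
and we shall use the standard inequality
$$\pi(P^n,Q^n)\ge 1-(2n)^{1/2}h(P,Q).\tag{1.1}$$
If $P_k,Q_k$ are probabilities on spaces $\mathscr X_k$ and the weights $p_k\ge0$ add up to one, the mixtures on the disjoint union of these spaces satisfy
$$h^2\Big(\bigoplus_k p_kP_k,\bigoplus_k p_kQ_k\Big)=\sum_k p_k\,h^2(P_k,Q_k).\tag{1.2}$$
The space of square-summable sequences is $H$, and Hamming distance is $\Delta$. A set is $\varepsilon$-separated if its distinct points are at distance greater than $\varepsilon$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

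## II. Expansion and Dimension

A *geometry* on a set $\Theta$ is a pseudo-metric $d\le1$ of the form $d(x,y)=\|\varphi(x)-\varphi(y)\|$, with $\varphi:\Theta\to H$. A *model* $\mathscr P=(P_\theta)_{\theta\in\Theta}$ is a family of probabilities on some measurable space. If it is separable for $h$, then $h(P_x,P_y)$ is a geometry. We call $\mathscr P$ a *$B$-version* of $d$, with $B\ge1$, if
$$B^{-1}d(x,y)\le h(P_x,P_y)\le B\,d(x,y)\qquad\text{for all }x,y.$$
A *version* is a $B$-version for some $B$.

The loss $\ell$ is an arbitrary pseudo-metric on $\Theta$. It may be an $\mathbb L^q$ distance between densities, the error on a functional, or $d$ itself. Estimates may be randomized. We denote by $N(\mathscr P,\varepsilon)$ the least $n\ge0$ for which some estimate based on $n$ i.i.d. observations satisfies
$$\sup_\theta P_\theta^n[\ell(\hat\theta,\theta)>\varepsilon]\le1/8,$$
with $N=\infty$ if there is no such $n$. A subset of $\Theta$ is *$\varepsilon$-small* if its $\ell$-diameter is at most $\varepsilon$.

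**Definition 2.1.** An *$\varepsilon$-expander* is a symmetric, finitely supported probability $w$ on $\Theta\times\Theta$ such that
$$w(A\times A)\le\tfrac12\,w(A\times\Theta)\tag{2.1}$$
for every $\varepsilon$-small set $A$. Its *mesh* is the largest value of $d(x,y)$ on its support. Let $\tau(\varepsilon)$ be the infimum of the meshes of all $\varepsilon$-expanders, and put
$$\underline N(\varepsilon)=\tau(\varepsilon)^{-2}.$$

If $\Theta$ is $\varepsilon$-small, there is no expander and $\underline N(\varepsilon)=0$. Otherwise, any two points with $\ell(x,y)>\varepsilon$ carry an expander, namely mass $1/2$ on each of $(x,y)$ and $(y,x)$. In that case $\tau(\varepsilon)\le1$. Hypercubes are the next example.

**Lemma 2.2.** *For the uniform law on the ordered pairs of neighbours in $\{0,1\}^r$, every set of Hamming diameter at most $r/4$ satisfies (2.1). Consequently $\underline N(\varepsilon)\ge1/\beta$ whenever there are points $\theta_x$, $x\in\{0,1\}^r$, such that $d^2(\theta_x,\theta_y)\le\beta$ for $\Delta(x,y)=1$ and $\ell(\theta_x,\theta_y)>\varepsilon$ for $\Delta(x,y)>r/4$.*

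*Proof.* Fix a point $a$ of the set $A$, and assign each edge inside $A$ to its endpoint farther from $a$. Each vertex receives at most $r/4$ edges. Hence at most $r|A|/2$ of the $r|A|$ ordered pairs starting in $A$ end in $A$. For the second assertion, take the image of the uniform law. □

**Theorem 2.3.** *Let $\ell$ be any pseudo-metric on $\Theta$.*

i) *If $d$ is a geometry and $h(P_x,P_y)\le Bd(x,y)$ for all $x,y$, then*
$$N(\mathscr P,\varepsilon/2)\ge\frac{\underline N(\varepsilon)}{32B^2}.$$

ii) *Let $\mathscr P$ be a separable model and $d$ its Hellinger geometry. Let $(\varepsilon_k)$ and $(\eta_k)$ be finite or infinite sequences of positive numbers with $\eta=\sum\eta_k<1$. There is a model $\mathscr P'$ on $\Theta$ such that*
$$(1-\eta)\,h^2(P_x,P_y)\le h^2(P'_x,P'_y)\le(1+\eta)\,h^2(P_x,P_y)\qquad\text{for all }x,y,$$
$$N(\mathscr P',4\varepsilon_k)\le200\,\eta_k^{-1}\,\underline N(\varepsilon_k)\qquad\text{for all }k.$$

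Thus a lower bound for $N(\cdot,4\varepsilon)$ that holds whenever the squared Hellinger distances are within a factor $1\pm\eta$ of given values cannot exceed $200\,\underline N(\varepsilon)/\eta$.

In the next two theorems $\ell=d$, and we identify $\Theta$ with its image in $H$. Let $D(t)$ be the supremum of $\log|S|$ over the $t$-separated sets $S\subset\Theta$ of diameter at most $4t$. The sample size prescribed by local entropy is
$$\overline N(\varepsilon)=\sup_{t\ge\varepsilon}D(t)/t^2 .$$

**Theorem 2.4.** *Let $d$ be a geometry and $\ell=d$.*

i) *Every $B$-version satisfies*
$$\frac{\underline N(2\varepsilon)}{32B^2}\le N(\mathscr P,\varepsilon)\le32B^2\,\overline N\Big(\frac{\varepsilon}{5B^2}\Big)+1 .$$

ii) *Some 2-version satisfies $N(\mathscr P,\varepsilon)\ge2^{-10}\,\overline N(2\varepsilon)$ for all $\varepsilon$. Moreover, for each $\varepsilon$ and each finite $M\ge\max\{1,\underline N(\varepsilon/4)\}$, some 2-version satisfies*
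$$\min\{M,\,2^{-10}\,\overline N(2\varepsilon)\}\le N(\mathscr P,\varepsilon)\le300M .$$

The last model depends on $\varepsilon$. To speak of rates we need one model for all sample sizes. Let
$$R_n(\mathscr P)=\inf_{\hat\theta}\sup_\theta\mathbb E_\theta\,d^2(\hat\theta,\theta).$$
For a version of $d$, this is of the same order as the minimax risk for $h^2$. Let $\mathscr C_\varepsilon$ be the logarithm of the largest cardinality of an $\varepsilon$-separated subset of $\Theta$. We shall assume:

**E($\delta$).** *$\mathscr C_\varepsilon\asymp\varepsilon^{-\delta}$ as $\varepsilon\to0$, where $\delta>0$.*

Beside the exponent of dimension $\delta$, we define the *exponent of expansion*
$$\kappa=\limsup_{\varepsilon\to0}\frac{\log^+[\varepsilon^2\underline N(\varepsilon)]}{\log(1/\varepsilon)} .$$

**Theorem 2.5.** *Let $d$ be a geometry satisfying* E($\delta$), *and let $\ell=d$. Then $0\le\kappa\le\delta$, and the following hold.*

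i) *Every version has $R_n=O(n^{-2/(2+\delta)})$. No version has $R_n=O(n^{-2/(2+\gamma)})$ with $0\le\gamma<\kappa$.*

ii) *If $\kappa<\gamma<\delta$ or $\gamma=\delta$, there is a 2-version with $R_n\asymp n^{-2/(2+\gamma)}$.*

iii) *All versions have $R_n\asymp n^{-2/(2+\delta)}$ if and only if*
$$\liminf_{\varepsilon\to0}\varepsilon^{2+\delta}\underline N(\varepsilon)>0,\tag{2.2}$$
*that is, if and only if there are $\varepsilon$-expanders of mesh $O(\varepsilon^{1+\delta/2})$ for all small $\varepsilon$.*

When $\kappa<\delta$, we do not decide whether the endpoint $\gamma=\kappa$ is attained.

## III. Upper Bounds for the Risk

The result of this section is due to Le Cam and Birgé [14, 6, 8]. We include the short argument in order to have it in our notation.

It relies on the following tests (see [8]). Given two probabilities $P_0,P_1$, there is a test based on $n$ observations such that, for $i=0,1$ and every $P$ with $h(P,P_i)\le h(P_0,P_1)/4$, the $P^n$-probability of rejecting $P_i$ is at most $\exp[-nh^2(P_0,P_1)/4]$.

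**Proposition 3.1.** *Let $\mathscr P$ be a $B$-version of $d$, and let $n\ge\max\{1,32B^2\overline N(\varepsilon)\}$. There is an estimate such that, for all $\theta$,*
$$P^n_\theta[d(\hat\theta,\theta)>5B^2\varepsilon]\le\tfrac18,\qquad \mathbb E_\theta\,d^2(\hat\theta,\theta)\le34B^4\varepsilon^2+4B^2/n .$$

*Proof.* Write $\overline N=\overline N(\varepsilon)$ and let $S$ be a maximal $\varepsilon$-separated set. Any set of diameter at most $4t$ is covered by $e^{D(t)}$ sets of diameter at most $2t$. By iteration, a set of diameter at most $2^j\varepsilon$, $j\ge2$, contains at most
$$\exp\Big[\sum_{i=0}^{j-2}D(2^i\varepsilon)\Big]\le\exp[\overline N(2^j\varepsilon)^2/12]$$
points of $S$. A closed ball of radius $t\ge\varepsilon$ therefore contains at most $\exp(2\overline Nt^2)$ of them. In particular $S$ is finite.

Perform one test for each pair of points of $S$. Let $\Gamma(s)$ be the largest distance from $s$ to a point preferred to $s$, or zero if there is none. Let $\hat\theta$ minimize $\Gamma$. Then $d(\hat\theta,s)\le\max\{\Gamma(\hat\theta),\Gamma(s)\}=\Gamma(s)$ for all $s\in S$.

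Choose $s$ with $d(s,\theta)\le\varepsilon$, and let $0=d_1<d_2\le d_3\le\cdots$ be its distances to the points of $S$. We have $\log i\le2\overline Nd_i^2$. If $d_i\ge4B^2\varepsilon$, the $i$th point is preferred to $s$ with probability at most
$$\exp[-nd_i^2/(4B^2)]\le i^{-4}.$$
Since $\sum_{i\ge2}i^{-4}<1/8$, the first inequality follows. Moreover
$$\mathbb E_\theta\Gamma(s)^2\le16B^4\varepsilon^2+\sum_{i\ge2}d_i^2e^{-nd_i^2/(4B^2)}\le16B^4\varepsilon^2+\frac{8B^2}{en}\sum_{i\ge2}i^{-2},$$
which gives the second. □

This proves the upper bound in Theorem 2.4 i).

## IV. Lower Bounds for the Risk

**Lemma 4.1 (Assouad's lemma for graphs).** *Let $w$ be an $\varepsilon$-expander with marginal $\mu$, and suppose that $\sum w(x,y)h^2(P_x,P_y)\le\beta$. Then every estimate based on $n$ observations satisfies*
$$\sum_x\mu(x)\,P_x^n[\ell(\hat\theta,x)>\varepsilon/2]\ge\tfrac13\big[1-2(2n\beta)^{1/2}\big].$$

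*Proof.* Call the left side $b$, and include any randomization in the sample $z$. For $x$ in the support of $\mu$, let $f_x$ be the density of $z$ with respect to a common measure. Put $u_x=f_x\,1\{\ell(\hat\theta,x)\le\varepsilon/2\}$.

For all $z$ and $t>0$, the set $\{x:u_x(z)>t\}$ is $\varepsilon$-small. Apply (2.1) to this set and integrate in $t$ and $z$:
$$\sum_{x,y}w(x,y)\int u_x\wedge u_y\le\frac12\sum_x\mu(x)\int u_x=\frac{1-b}2 .$$
On the other hand $u_x\wedge u_y\ge f_x\wedge f_y-(f_x-u_x)-(f_y-u_y)$. By (1.1) and Jensen's inequality, the left side is at least $1-(2n\beta)^{1/2}-2b$. Solving for $b$ gives the result. □

If $n\beta\le1/32$, the bound is at least $1/6>1/8$. This proves Theorem 2.3 i), and with it the lower bound in Theorem 2.4 i).

We also need one difficult version of each geometry. For $\theta\in H$, let $G_\theta$ be the law of independent variables $N(\sqrt8\,\theta_i,1)$, $i\ge1$. Then
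$$h^2(G_x,G_y)=1-e^{-\|x-y\|^2}.\tag{4.1}$$
On a geometry $\Theta\subset H$ this lies between $d^2/2$ and $d^2$. The next lemma is a standard substitute for Fano's.

**Lemma 4.2.** *Let $S\subset H$ be finite and $t$-separated, with diameter at most $\rho$ and $|S|\ge2$. If $64n\rho^2\le\log|S|$, then every estimate satisfies*
$$|S|^{-1}\sum_{x\in S}G_x^n[\|\hat\theta-x\|>t/2]>1/4 .$$

*Proof.* Fix $a\in S$. The second moment of $dG_x^n/dG_a^n$ under $G_a^n$ is $\exp(8n\|x-a\|^2)\le|S|^{1/8}$. The events $E_x=\{\|\hat\theta-x\|\le t/2\}$ are disjoint. Two applications of the Cauchy–Schwarz inequality give
$$|S|^{-1}\sum_xG_x^n(E_x)\le|S|^{-15/16}\sum_xG_a^n(E_x)^{1/2}\le|S|^{-7/16}<3/4 .\qquad\square$$

## V. Easy Problems

The converse rests on the following proposition.

**Proposition 5.1.** *Let $d$ be a geometry and $\ell$ a pseudo-metric on $\Theta$. Let $\tau>0$, and suppose that no $\varepsilon$-expander has mesh at most $\tau$. Then there are probabilities $Q_\theta$, $\theta\in\Theta$, on a countable subset of $\Theta$ such that*
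$$Q_\theta\{y:\ell(y,\theta)\le4\varepsilon\}=1,\qquad h(Q_x,Q_y)\le\frac{8\,d(x,y)}\tau\qquad\text{for all }\theta,x,y.\tag{5.1}$$

*Proof.* Since there is no two-point expander of mesh at most $\tau$,
$$d(x,y)\le\tau\quad\text{implies}\quad\ell(x,y)\le\varepsilon.\tag{5.2}$$

Let $F\subset\Theta$ be finite, and let $\mathscr A$ be the family of its $3\varepsilon$-small subsets. By an *array* we mean a family of numbers $q_A(x)\ge0$, for $A\in\mathscr A$ and $x\in F$, with $q_A(x)=0$ when $x\notin A$. Put $L=128/\tau^2$. We first prove that some array satisfies
$$\sum_Aq_A(x)=1,\qquad\sum_A\Big(\sqrt{q_A(x)}-\sqrt{q_A(y)}\Big)^2\le L\,d^2(x,y)\qquad\text{for all }x,y\in F.\tag{5.3}$$
This is trivial if $F\in\mathscr A$. We suppose that $F\notin\mathscr A$ and that (5.3) has no solution, and derive a contradiction in three steps.

*Step 1. A Dirichlet form.* Consider the pairs $(u,v)$, with $u$ indexed by the points of $F$ and $v$ by the unordered pairs of distinct points, for which some array satisfies
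$$u_x\le\sum_Aq_A(x),\qquad v_{xy}\ge\sum_A\Big(\sqrt{q_A(x)}-\sqrt{q_A(y)}\Big)^2 .$$
They form a convex cone $\mathscr K$, because $(\sqrt a-\sqrt b)^2$ is convex and positively homogeneous in $(a,b)$.

Suppose that the point with coordinates $u_x=1$, $v_{xy}=Ld^2(x,y)+\zeta$ lies in $\mathscr K$. The corresponding vectors $(\sqrt{q_A(x)})_A$ have norm at least one. Projection on the unit ball normalizes them without increasing their distances. If this were possible for every $\zeta>0$, compactness would give (5.3). So the point lies outside $\mathscr K$ for some $\zeta>0$.

By separation, there is a nonzero linear form $\sum\mu_xu_x-\sum c_{xy}v_{xy}$ that is nonpositive on $\mathscr K$ and nonnegative at this point. Since $\mathscr K\supset\{u\le0,\ v\ge0\}$, all $\mu_x$ and $c_{xy}$ are nonnegative. For real or $H$-valued $f$, put
$$\mathscr E(f)=\sum_{\{x,y\}}c_{xy}\,\|f(x)-f(y)\|^2 .$$
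The form is nonzero and $\zeta>0$, so that
$$\sum_x\mu_x>L\,\mathscr E(\varphi).\tag{5.4}$$
If a real function $f$ vanishes outside some $A\in\mathscr A$, take the array with $q_A=f^2$ and all other entries zero. Since $\mathscr E(|f|)\le\mathscr E(f)$, we obtain
$$\sum_x\mu_xf(x)^2\le\mathscr E(f).\tag{5.5}$$

Such an $f$ vanishes somewhere on $F$, so $\sum_xf(x)^2\le\sum_{\{x,y\}}(f(x)-f(y))^2$. We may therefore add the same small positive number to all $\mu_x$ and all $c_{xy}$ without losing (5.4) or (5.5). After a common rescaling, $\mu$ is a strictly positive probability and $\mathscr E(\varphi)<1/L$.

*Step 2. A random walk that does not travel far.* Let $(X_t)_{0\le t\le2}$ be the stationary Markov chain on $F$ that jumps from $x$ to $y$ at rate $c_{xy}/\mu_x$. It is reversible with respect to $\mu$, and its generator $\Lambda$ has Dirichlet form $\mathscr E$. The process
$$Z_t=\varphi(X_t)-\varphi(X_0)-\int_0^t\Lambda\varphi(X_s)\,ds$$
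is a martingale, with $\mathbb E\|Z_t\|^2=2t\,\mathscr E(\varphi)$. Let $Z'$ be the same process built from the reversed path $(X_{2-t})$. For $s<t$ the integrals cancel in the identity
$$2[\varphi(X_t)-\varphi(X_s)]=(Z_t-Z_s)-(Z'_{2-s}-Z'_{2-t}).$$
The $d$-diameter $W$ of the path is therefore at most $\sup\|Z_t\|+\sup\|Z'_t\|$. The two suprema have the same law. Doob's inequality gives
$$\mathbb EW^2\le16\,\mathbb E\|Z_2\|^2=64\,\mathscr E(\varphi)<\tau^2/2 .$$

Define
$$w(x,y)=\mathbb P[X_0=x,\ X_2=y,\ W\le\tau].$$
This measure is symmetric by reversibility. It is carried by pairs at distance at most $\tau$, and by Markov's inequality
$$w(F\times F)>1/2.\tag{5.6}$$

Let $A\subset F$ be $\varepsilon$-small. By (5.2), the set $A^+=\{x\in F:d(x,A)\le\tau\}$ belongs to $\mathscr A$. By (5.5), the generator of the chain killed on leaving $A^+$, which is self-adjoint in $\mathbb L^2(A^+,\mu)$, has its spectrum in $(-\infty,-1]$. A path that starts in $A$ and has $W\le\tau$ stays in $A^+$. Hence
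$$w(A\times A)\le e^{-2}\mu(A).\tag{5.7}$$

*Step 3. Removing sets that do not expand.* Let $S\subset F$ with $w(S\times S)>0$. The normalized restriction of $w$ to $S\times S$ has mesh at most $\tau$, so it is not an $\varepsilon$-expander. Thus some nonempty $\varepsilon$-small set $A\subset S$ satisfies $w(A\times S)<2w(A\times A)$. Removing $A$ from $S$ lowers $w(S\times S)$ by
$$2w(A\times S)-w(A\times A)<3w(A\times A)\le3e^{-2}\mu(A).$$
Start from $S=F$ and repeat until no mass is left. The removed sets are disjoint, so $w(F\times F)\le3e^{-2}<1/2$. This contradicts (5.6), and (5.3) is proved.

*Step 4. Passage to $\Theta$.* Let $\Theta_0=\{x_1,x_2,\dots\}$ be a countable $d$-dense subset of $\Theta$. Its $3\varepsilon$-small subsets form a closed subset $\mathscr X$ of the compact space $\{0,1\}^{\Theta_0}$. Applied to $F=\{x_1,\dots,x_k\}$, (5.3) gives for each $x\in F$ a probability on $\mathscr X$ carried by the closed set $\{A:x\in A\}$. The Hellinger distances between these probabilities are at most $8d(x,y)/\tau$.

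Take weak limits along a diagonal subsequence. Since $h$ is weakly lower semicontinuous, we obtain probabilities $\tilde Q_x$, $x\in\Theta_0$, with the same two properties. The space of probabilities on $\mathscr X$ is complete for $h$, so the family extends to $\Theta$ with the same Lipschitz constant.

For $\theta\in\Theta$, we have $\tilde Q_\theta\{A:x\in A\}\to1$ as $d(x,\theta)\to0$ with $x\in\Theta_0$. So $\tilde Q_\theta$-almost every $A$ contains a point at $d$-distance at most $\tau$ from $\theta$. By (5.2), all points of such an $A$ are within $\ell$-distance $4\varepsilon$ of $\theta$. Let $Q_\theta$ be the law of the first point of $A$. Taking images does not increase $h$, so (5.1) holds. □

*Proof of Theorem 2.3 ii).* There is nothing to prove for the indices with $\underline N(\varepsilon_k)=0$ or $\infty$, and we discard them. For the others, let $Q^k_\theta$ be given by Proposition 5.1 with $\varepsilon_k$ and $\tau_k=0.9\,\tau(\varepsilon_k)\le1$. Put $p_k=\eta_k\tau_k^2/64$ and
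$$P'_\theta=\Big(1-\sum_kp_k\Big)P_\theta\oplus\bigoplus_kp_kQ^k_\theta .$$
The bounds on the distances follow from (1.2) and (5.1). Any observation from the $k$th component is within $4\varepsilon_k$ of $\theta$. A sample of size $\lceil p_k^{-1}\log8\rceil$ contains such an observation with probability at least $7/8$. This size is at most $2.1/p_k\le200\,\underline N(\varepsilon_k)/\eta_k$. □

*Proof of Theorem 2.4 ii).* If $n<2^{-10}\overline N(2\varepsilon)$, there are $t\ge2\varepsilon$ and a finite $t$-separated set $S$ of diameter at most $4t$ with $2^{10}nt^2<\log|S|$. By Lemma 4.2, the model $(G_\theta)$ has the first property.

For the second, apply Proposition 5.1 with $\varepsilon/4$ and $\tau=(2M)^{-1/2}$. Put
$$P_\theta=(1-p)G_\theta\oplus pQ_\theta,\qquad p=1/(128M).$$
Then $d^2/4\le h^2\le2d^2$, and $N(\mathscr P,\varepsilon)\le\lceil p^{-1}\log8\rceil\le300M$.

If $n<M$, all the observations are Gaussian with a probability that exceeds $1/2$ and does not depend on $\theta$. If also $n<2^{-10}\overline N(2\varepsilon)$, Lemma 4.2 applies conditionally on this event. The average probability of an error greater than $\varepsilon$ then exceeds $1/8$. □

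## VI. Intermediate Rates

In this section $\Theta\subset H$ satisfies E($\delta$), $\ell=d$, and $\varepsilon_k=2^{-k}$. Constants do not depend on $n$, $j$ or $k$.

*Proof of Theorem 2.5 i).* We have $\overline N(\varepsilon)\le C\varepsilon^{-2-\delta}$, so Proposition 3.1 gives the first assertion. Suppose that a version has $R_n=O(n^{-2/(2+\gamma)})$ with $\gamma\ge0$. Markov's inequality gives $N(\mathscr P,\varepsilon)=O(\varepsilon^{-2-\gamma})$, and Theorem 2.3 i) gives $\kappa\le\gamma$. Applied to the Gaussian version, this also shows that $\kappa\le\delta$. □

To obtain a prescribed rate, we shall add one component $Q^k$ for each scale $\varepsilon_k$. There is a danger in this. A component built for a coarse scale is observed many times, and it might reveal the parameter to a much finer accuracy. We prevent this by making it constant on the sets that will give the lower bound.

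There are $c_0>0$ and finite sets $S_j\subset\Theta$, $j\ge1$, such that
$$\operatorname{diam}S_j\le\varepsilon_j,\qquad S_j\text{ is }c_0\varepsilon_j\text{-separated},\qquad\log|S_j|\ge\varepsilon_j^{-\delta}.\tag{6.1}$$
Indeed, $\Theta$ is covered by at most $\exp(C\varepsilon_j^{-\delta})$ sets of diameter at most $\varepsilon_j$. It also contains a $c_0\varepsilon_j$-separated set with at least $\exp[c(c_0\varepsilon_j)^{-\delta}]$ points. For $c_0$ small enough, the pigeonhole principle gives (6.1).

**Lemma 6.1.** *For each $k$ there is a 1-Lipschitz map $F_k:H\to H$ that is constant on each $S_j$, $j\ge k$, and satisfies $\|F_k(x)-x\|\le2\varepsilon_k$.*

*Proof.* Let $\Pi$ be the projection on the closed ball with center $a$ and radius $\rho$. The map $x\mapsto a+x-\Pi x$ is 1-Lipschitz, sends the ball to $a$, and moves no point by more than $\rho$. Compose such maps for $j=k,k+1,\dots$, using at step $j$ a ball of radius $\varepsilon_j$ that contains the current image of $S_j$. Since $\sum_{j\ge k}\varepsilon_j=2\varepsilon_k$, the compositions converge uniformly to a suitable map. □

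**Lemma 6.2.** *Let $\kappa'>\kappa$. For all large $k$ there are probabilities $Q^k_\theta$ on a countable subset of $\Theta$ such that:*

a) *$Q^k_\theta$ is carried by points within distance $5\varepsilon_k$ of $\theta$;*

b) *$h^2(Q^k_x,Q^k_y)\le C\varepsilon_k^{-2-\kappa'}d^2(x,y)$;*

c) *$\theta\mapsto Q^k_\theta$ is constant on each $S_j$, $j\ge k$.*

*Proof.* Put $\tau_k=\varepsilon_k^{1+\kappa'/2}$. For large $k$ we have $\tau(\varepsilon_k)>\tau_k$. Let $k'$ be the least integer with $8\varepsilon_{k'}\le\tau_k$, so that $k<k'\le Ck$. The geometry $d'(x,y)=\|F_{k'}(x)-F_{k'}(y)\|$ satisfies
$$d-\tau_k/2\le d'\le d .$$
Hence, the loss still being $d$, no $\varepsilon_k$-expander has $d'$-mesh at most $\tau_k/2$.

Apply Proposition 5.1 to $d'$, and let $\xi(\theta)$ be the unit vector formed by the square roots of the masses of $Q_\theta$. Then $\|\xi(x)-\xi(y)\|\le C\tau_k^{-1}d'(x,y)$. In particular $\xi$ is constant on $S_j$ for $j\ge k'$.

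For $k\le j<k'$, choose $\theta_j\in S_j$ and put
$$g_j(\theta)=\big(1-\varepsilon_k^{-1}\|F_k(\theta)-F_k(\theta_j)\|\big)^+,\qquad g=\max_jg_j,$$
$$v(\theta)=\Big((g_j(\theta))_{k\le j<k'},\ (1-g(\theta))\,\xi(\theta)\Big).$$
We have $\|v\|^2\ge g^2+(1-g)^2\ge1/2$. Since $\kappa'>0$,
$$\|v(x)-v(y)\|^2\le C(k\varepsilon_k^{-2}+\tau_k^{-2})\,d^2(x,y)\le C\tau_k^{-2}d^2(x,y).$$
The same bound holds for $v/\|v\|$, with another constant.

Each coordinate of $v$ is attached to a point of $\Theta$: the coordinate $g_j$ to $\theta_j$, and each coordinate of $\xi$ to its own atom. Let $Q_\theta^k$ give to these points the squares of the coordinates of $v(\theta)/\|v(\theta)\|$. Then b) holds.

If $g_j(\theta)>0$, then $d(\theta,\theta_j)\le5\varepsilon_k$. Together with (5.1), this gives a). Finally, on a set $S_j$ with $j\ge k$, all the $g_i$ are constant, and either $g=1$ (if $j<k'$) or $\xi$ is constant (if $j\ge k'$). This gives c). □

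*Proof of Theorem 2.5 ii).* Let $\kappa<\kappa'<\gamma<\delta$. With $p_k=\varepsilon_k^{2+\gamma}$, put
$$P_\theta=\Big(1-\sum_{k\ge k_0}p_k\Big)G_\theta\oplus\bigoplus_{k\ge k_0}p_kQ^k_\theta .\tag{6.2}$$
The series $\sum p_k\varepsilon_k^{-2-\kappa'}$ converges. For $k_0$ large, (1.2) therefore gives $d^2/4\le h^2\le2d^2$.

For the upper bound, estimate $\theta$ by an observation from the component $Q^k$ of largest index present in the sample, or by a fixed point if there is none. If this index is $k$, then component $k+1$ is absent. Hence
$$R_n\le e^{-np_{k_0}}+25\sum_{k\ge k_0}\varepsilon_k^2\,e^{-np_{k+1}}\le Cn^{-2/(2+\gamma)} .$$

For the lower bound, let $j$ be the least integer with $64n\varepsilon_j^{2+\gamma}\le1$, and draw $\theta$ uniformly from $S_j$. The labels of the components from which the observations come are independent of $\theta$. With probability at least $1-n\sum_{k>j}p_k\ge1/2$, no component $Q^k$ with $k>j$ appears.

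Condition on such a list of labels. By c), the observations from the components $Q^k$ that do appear have a law that does not depend on $\theta$. They amount to a randomization. There remain at most $n$ Gaussian observations, and by (6.1)
$$64n\varepsilon_j^2\le\varepsilon_j^{-\gamma}\le\log|S_j| .$$
Lemma 4.2 gives $R_n\ge(c_0\varepsilon_j)^2/32\ge cn^{-2/(2+\gamma)}$.

For $\gamma=\delta$, take the Gaussian version alone. The same lower bound applies, and i) gives the upper bound. □

*Proof of Theorem 2.5 iii).* Assume (2.2), and let $\mathscr P$ be a version. For $\varepsilon=cn^{-1/(2+\delta)}$ with $c$ small, Theorem 2.3 i) gives $N(\mathscr P,\varepsilon/2)>n$. Hence $R_n\ge\varepsilon^2/32$, which matches i).

If (2.2) fails, choose $0<u_k\le2^{-k}$, $k\ge1$, with $\underline N(u_k)<4^{-k}u_k^{-2-\delta}$. Apply Proposition 5.1 with $\varepsilon=u_k$ and $\tau_k^2=4^ku_k^{2+\delta}\le1$. Form the mixture (6.2) with these components, with $k_0=1$, and with
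$$p_k=2^{-k}\tau_k^2/128=2^ku_k^{2+\delta}/128 .$$
By (1.2) it is a 2-version.

Let $n_k=\lceil k/p_k\rceil$ and take two samples of size $n_k$. If the first contains an observation from the $k$th component, use it as the estimate. Otherwise use the estimate of i), computed on the second sample. Then
$$R_{2n_k}\le16u_k^2+Ce^{-k}n_k^{-2/(2+\delta)} .$$
Since $n_ku_k^{2+\delta}\le256\,k2^{-k}$, the right side is $o(n_k^{-2/(2+\delta)})$. □

*Remark.* Different rates can occur with exactly equal distances. In (6.2), replace each observation by a Poisson number of observations, with mean one. The rate is unchanged, because the total number lies between $n/2$ and $2n$ outside an event of exponentially small probability. The squared Hellinger distance becomes $1-\exp[-h^2(P_x,P_y)]$. By (4.1), this is also the squared distance in the Gaussian model built on the geometry $h(P_x,P_y)$, whose rate is $n^{-2/(2+\delta)}$.

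## VII. Some Strange Geometries

Throughout this section $\ell=d$.

*Example 1.* Consider the densities of smoothness $s$ on $[0,1]^m$ studied in [7]. Let $\delta=m/s$ when they are bounded away from zero, and $\delta=2m/s$ when they may vanish. The Hellinger entropy is $O(\varepsilon^{-\delta})$. Proposition 2.2 and Lemma 2.3 of [7] provide cubes of dimension $r\asymp\varepsilon^{-\delta}$ on which $h^2\asymp\varepsilon^2\Delta/r$. So E($\delta$) holds, and our Lemma 2.2 gives (2.2). In both cases $\kappa=\delta$, and the rate is forced by the geometry.

*Example 2.* If $d$ is a geometry and $0<a<1$, then $d^a$ is a geometry by Schoenberg's theorem [17]. The $\varepsilon$-expanders of $d^a$ are the $\varepsilon^{1/a}$-expanders of $d$, so that
$$\underline N_{d^a}(\varepsilon)=\big[\underline N_d(\varepsilon^{1/a})\big]^a .\tag{7.1}$$
This operation leaves $\kappa$ unchanged and replaces $\delta$ by $\delta/a$. Starting from Example 1, we see that every pair $0<\kappa\le\delta$ occurs.

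*Example 3.* Let $\Theta$ be a Euclidean ball of diameter one in $\mathbb R^m$, and let $\varepsilon\le1/4$. For the Euclidean distance, $\underline N(\varepsilon)\asymp m/\varepsilon^2$. The lower bound comes from the cube $\{\pm\varepsilon/\sqrt m\}^m$. The upper bound comes from Theorem 2.3 i) and the Gaussian sample mean.

For $d(x,y)=\|x-y\|^a$, as in non-regular parametric models, (7.1) and a comparison of volumes give
$$\underline N(\varepsilon)\asymp m^a/\varepsilon^2,\qquad\overline N(\varepsilon)\asymp m/\varepsilon^2,$$
with constants depending only on $a$. By Theorem 2.4, for small $\varepsilon$ every order between these two is the sample size of some 2-version. The geometry forces a cost proportional to the number of parameters only in the regular case $a=1$.

We finally show that general graphs are needed in Theorem 2.3. With squared distance as the loss, the hypotheses of Assouad's lemma (as stated in [7], with all $\beta_i$ equal) provide points $\theta_x$, $x\in\{0,1\}^r$, and numbers $\alpha>0$, $\beta\le1$ such that
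$$d^2(\theta_x,\theta_y)\le\beta\ \text{ if }\Delta(x,y)=1,\qquad d^2(\theta_x,\theta_y)\ge\alpha\,\Delta(x,y)\ \text{ for all }x,y.\tag{7.2}$$
The resulting lower bound on the risk is
$$\frac{r\alpha}2\max\Big\{1-(2n\beta)^{1/2},\ \tfrac12(1-\beta)^{2n}\Big\}.\tag{7.3}$$

**Proposition 7.1.** *For every $n\ge1$ there is a finite geometry with the following properties. Every model with $h\le d$ has $R_n\ge1/192$. Every family satisfying (7.2) has $r\alpha\le48\beta$, so that (7.3) never exceeds $12/n$.*

*Proof.* We use the covering graphs of Arzhantseva, Guentner and Špakula [2]. The relevance of large girth to property A was shown by Willett [20].

Let $g=32n$, and take a finite 4-regular graph with edge set $E$ and no cycle shorter than $g$ (see [12]). Fix a vertex $o$. To each walk from $o$, associate the vector $z\in\{0,1\}^E$ recording the parity of the number of passages through each edge. This vector determines the endpoint $v(z)$ of the walk. Let $\Theta$ be the set of these vectors. Join $z$ to $z+e$, with addition modulo 2, for each edge $e$ at $v(z)$.

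This makes $\Theta$ a connected 4-regular graph that covers a component of the original one, so it has no cycle shorter than $g$. Denote its graph distance by $\rho$. Clearly $\Delta\le\rho$. If $0<\Delta(z,z')<g$, the edge set $z+z'$ is a forest whose vertices of odd degree lie in $\{v(z),v(z')\}$. It is then a path between these two vertices, and $\rho(z,z')=\Delta(z,z')$.

Put $d^2=1-e^{-\Delta/g}$. This is a geometry by (4.1), and
$$\tfrac12\min(\rho/g,1)\le d^2\le\min(\rho/g,1).\tag{7.4}$$

A set $A$ of squared diameter at most $1/8$ lies in a graph ball of radius $g/4$. It therefore spans a forest, which has fewer than $|A|$ edges. Since the degree is 4, the uniform law on ordered pairs of neighbours is an $8^{-1/2}$-expander. Its squared mesh is at most $1/g$. Lemma 4.1 gives $R_n\ge\frac1{32}\cdot\frac16$.

Now assume (7.2). Antipodal vertices show that $r\alpha\le1$, so we may suppose $\beta<1/10$. By (7.4), neighbouring vertices of the cube have distinct images at graph distance at most $k=\lfloor2g\beta\rfloor$, where $1\le k<g/5$. Join these images by shortest paths. Each square face of the cube gives a closed walk shorter than $g$, which is contractible. The cube with its square faces is simply connected. Hence the map lifts to the universal covering tree of $\Theta$, and neighbouring vertices remain within distance $k$.

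Root this tree, and delete the edges whose depth is congruent modulo $3k$ to a uniformly chosen residue. The remaining components have diameter less than $6k$. Two points within distance $k$ are separated with probability at most $1/3$. For some residue, at least two thirds of the edges of the cube therefore have both ends mapped into the same component.

The preimage of some component must then violate (2.1). By Lemma 2.2, it contains $x,y$ with $\Delta(x,y)>r/4$. Therefore
$$r\alpha/4\le d^2(\theta_x,\theta_y)\le6k/g\le12\beta .$$
The bound on (7.3) follows, since $\beta$ times the maximum appearing there is at most $1/(2n)$. □
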